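# The Price of Time Aggregation in Value Iteration for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Time aggregation replaces an average-cost Markov decision process (MDP) by a smaller embedded one. This note shows that it can increase the number of value iteration sweeps, and bounds the increase. Let costs lie in [0,1] and let $\ell=\ln(1/\epsilon)$. We construct ergodic MDPs that standard value iteration solves exactly in three sweeps, whereas any deterministic algorithm using only aggregated sweeps needs $\Omega(\ell/\ln\ell)$ of them in the worst case to find an $\epsilon$-optimal policy. We then count the sweeps needed to reduce the Bellman residual to $\epsilon$, in terms of the mixing time $t$ of the original process. The incremental value iteration of Sun, Zhao and Luh may never stop. For expected segment lengths at most $t$ and $\epsilon\le t^{-4}$, the worst-case count is $\Theta(t^3\ell^2)$ for its damped version, $\Theta(t^2\ell)$ for the best scalar relaxation, and $\Theta(t\ell)$ for the best method that combines past residuals with preset coefficients and a preset number of sweeps. The first and last lower bounds hold on chains that standard value iteration solves exactly in $t+1$ sweeps. Given $t$, an anchored algorithm finds an $\epsilon$-optimal policy in $O(t\log(t/\epsilon))$ sweeps, whatever the segment lengths.**

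***Index Terms*—Lower bounds, Markov decision processes (MDPs), mixing time, time aggregation, value iteration.**

## I. INTRODUCTION

In many average-cost MDPs, decisions are made in only some of the states. Time aggregation [2] observes the process in those states and summarizes each segment between two observations by its expected cost and length. The result is an MDP with a fractional cost. It can be solved by policy iteration [2], by the data transformation for semi-Markov problems [5], or by the value iteration of [3], which needs a state reachable in one step from everywhere. Sun, Zhao and Luh [1] proposed incremental value iteration (IVI), which solves a sequence of standard MDPs. They state that it converges under the same ergodicity assumption as standard value iteration.

This suggests that aggregation removes states without harming convergence. Reversible chains support the suggestion, since embedding never decreases their spectral gap [8, Ch. 13]. The known lower bounds for value iteration, by Goyal and Grand-Clément [6] and Lee and Ryu [7], do not test it, because their examples are already hard before any aggregation. We know of no earlier lower bound that separates an aggregated problem from its original.

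This note gives such separations. Section II identifies what the embedded process inherits from a rapidly mixing original. Section III introduces a thinning construction, in which the original chain forgets its initial state after two steps while the embedded chain does not. It yields a lower bound for all deterministic algorithms based on sweeps. Section IV shows that the termination claim in [1, Theorem 3b)] needs an additional assumption, and proves lower bounds that grow with the mixing time. Section V gives upper bounds, and Table I collects the results.

## II. TIME AGGREGATION AND MIXING

### A. Time-Aggregated MDPs and Value Iteration Methods

The notation follows [1]. The state space $\mathcal S=\mathcal S_1\cup\mathcal S_2$ and the action sets are finite, decisions are made only in $\mathcal S_1$, and the one-step cost $f$ lies in $[0,1]$. Every deterministic stationary policy $\mathcal L$ has an irreducible aperiodic matrix $P^{\mathcal L}$, with stationary distribution $\pi^{\mathcal L}$ and average cost $\eta^{\mathcal L}$. Put $\eta^*=\min_{\mathcal L}\eta^{\mathcal L}$.

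A segment that starts at $i\in\mathcal S_1$ with action $a$ lasts until the next visit to $\mathcal S_1$. It has expected cost $H_f(i,a)$ and expected length $H_1(i,a)$, and it leads to $j$ with probability $\tilde p^a(i,j)$. Let $B_l$ and $B_u$ be the minimum and maximum of $H_1$. The embedded chain has matrix $\tilde P^{\mathcal L}$, stationary distribution $\tilde\pi^{\mathcal L}$, and mean segment length $\bar n^{\mathcal L}=\tilde\pi^{\mathcal L}H_1^{\mathcal L}=1/\pi^{\mathcal L}(\mathcal S_1)$. Moreover $\eta^{\mathcal L}=\tilde\pi^{\mathcal L}H_f^{\mathcal L}/\bar n^{\mathcal L}$.

An aggregated *sweep* evaluates, for a real $\delta$ and a vector $g$,

$$(T_\delta g)(i)=\min_a\Big\{H_f(i,a)-\delta H_1(i,a)+\sum_{j\in\mathcal S_1}\tilde p^a(i,j)g(j)\Big\},\qquad i\in\mathcal S_1 .$$

Its *residual* is $r=T_\delta g-g$. Write $e$ for the all-ones vector and $sp(v)=\max v-\min v$. The standard MDP with operator $T_\delta$ has optimal average cost

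$$\psi(\delta)=\min_{\mathcal L}\bar n^{\mathcal L}(\eta^{\mathcal L}-\delta).$$

This function is concave, decreasing, and zero at $\eta^*$. The following facts need no aperiodicity [4, Ch. 8]. The operator $T_\delta$ is nonexpansive in $sp$, some $h_\delta$ satisfies $T_\delta h_\delta=h_\delta+\psi(\delta)e$, and every residual satisfies

$$\min r\le\psi(\delta)\le\max r. \tag{1}$$

Given $g,g',\delta,\delta'$, some randomized stationary policy satisfies

$$T_\delta g-T_{\delta'}g'=\tilde P(g-g')+(\delta'-\delta)H_1. \tag{2}$$

Indeed, at each state the left side lies between the values of the right side under the two minimizing actions.

*Definition 1:* The original MDP is *$t$-mixing* if $sp((P^{\mathcal L})^tv)\le sp(v)/2$ for all $\mathcal L$ and $v$. It is *exactly $t$-mixing* if every product $P^{\mathcal L_1}\cdots P^{\mathcal L_t}$ has identical rows.

Standard value iteration solves an exactly $t$-mixing MDP in $t+1$ sweeps, for any costs and initial vector. By (2) for the original MDP, the $t$th iterate differs from a solution of the optimality equation by a multiple of $e$. The next sweep returns $\eta^*$ and an optimal policy.

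A method generates pairs $(\delta_m,g_m)$ with residuals $r_m$, starting from $g_0=0$ unless stated otherwise. In the following classes, the $\delta_m$ may be chosen in any way.

- A *span method* has $g_m=c_me+\sum_{j<m}c_{mj}r_j$ with arbitrary real coefficients, as in [6], [7].
- A span method is *preset* if the $c_{mj}$ depend only on $t$, $\epsilon$, $B_l$, $B_u$ and the numbers of states.
- A *relaxation method* has $g_{m+1}=g_m+\alpha_mr_m$ with arbitrary real $\alpha_m$.

IVI [1, Algorithm 2] has $\alpha_m=1$ and tolerances $0<\sigma<\epsilon$. It keeps $\delta$ fixed until $sp(r_m)\le\sigma$, and then computes $\hat\eta=(\max r_m+\min r_m)/2$. It stops if $|\hat\eta|\le\epsilon$, and otherwise sets $\delta_{m+1}=\delta_m+\hat\eta/B_u$. *Damped IVI* uses the same rules with $\alpha_m\in[0,1]$. The sweeps between two updates of $\delta$ form a *stage*.

### B. Properties of the Aggregated MDPs

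The embedded process need not inherit contraction, but it does inherit the following estimates.

*Lemma 1:* Suppose the original MDP is $t$-mixing.

a) $sp(g-h_\delta)\le 2t\,sp(T_\delta g-g)$ for all $g$ and $\delta$.

b) $sp(h_\delta-h_{\delta'})\le 2t\,|\psi(\delta)-\psi(\delta')|$ for all $\delta$ and $\delta'$.

c) $B_u\le 3t\,\bar n^{\mathcal L}$ for every $\mathcal L$.

*Proof:* For a deterministic policy, $sp(v)/2\le sp(v-P^tv)\le t\,sp(v-Pv)$. Hence

$$sp(v)\le 2t\,sp(v-Pv). \tag{3}$$

To extend (3) to randomized stationary policies, fix a vector $c$ and states $i,j$. By irreducibility, the system $(I-P)v+\eta e=c$, $v(j)=0$ is nonsingular. By Cramer's rule, $v(i)$ is a ratio of affine functions of any one row of $P$, with nonzero denominator. It is thus monotone on line segments, and the rows can be made deterministic one at a time without decreasing $v(i)$. This gives $v(i)\le2t\,sp(c)$, as required.

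Next take a randomized stationary policy, a vector $u$ on $\mathcal S_1$, and a real $s$. Extend $u$ to $\mathcal S$ by $v(j)=E_j[u(X_\tau)+s\tau]$, where $\tau\ge0$ is the hitting time of $\mathcal S_1$. Then $v-Pv-se$ vanishes on $\mathcal S_2$ and equals $u-\tilde Pu-sH_1$ on $\mathcal S_1$. Let $sp_0$ denote the span after appending a zero entry. By (3),

$$sp(u)\le 2t\,sp_0(u-\tilde Pu-sH_1). \tag{4}$$

a) Use the policy from (2) with $u=g-h_\delta$ and $s=0$. Then $u-\tilde Pu=\psi(\delta)e-r$, whose $sp_0$ equals $sp(r)$ by (1).

b) Use the policy from (2) with $u=h_\delta-h_{\delta'}$ and $s=\delta'-\delta$. The vector on the right of (4) is $(\psi(\delta')-\psi(\delta))e$.

c) Solve $v-P^{\mathcal L}v=e/\bar n^{\mathcal L}-\mathbf 1_{\mathcal S_1}$, whose right side has stationary mean zero. By (3), $sp(v)\le2t$. Thus $E_j[\tau]/\bar n^{\mathcal L}=v(j)-E_j[v(X_\tau)]\le2t$ for all $j$. Since $E_j[\tau]$ does not depend on the policy, $B_u\le1+2t\bar n^{\mathcal L}$. □

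*Corollary 1:* If the MDP is $t$-mixing and $\|T_\delta g-g\|_\infty\le\epsilon$, then a policy $\phi$ attaining the minima in $T_\delta g$ satisfies $\eta^\phi-\eta^*\le 2\epsilon\min\{1,3t/B_u\}$.

*Proof:* We have $\bar n^\phi(\eta^\phi-\delta)=\tilde\pi^\phi r\le\epsilon$. An optimal $\mathcal L^*$ has $\bar n^{\mathcal L^*}(\eta^*-\delta)\ge\psi(\delta)\ge-\epsilon$. Both mean lengths are at least $\max\{1,B_u/(3t)\}$. □

## III. A LOWER BOUND FOR ALL DETERMINISTIC ALGORITHMS

The construction draws independent *marks* and *flags* each one with a probability that depends on it and on the preceding mark. Flagged states belong to $\mathcal S_1$. The full process remembers only two marks, but the sequence of flagged marks can follow any doubly stochastic matrix close to the uniform one.

The reason is an identity. Let $\Pi=ee^T/k$, and let the $k\times k$ matrix $A$ have zero row and column sums and spectral norm $\|A\|\le1/10$. Put $C=A(I-A)^{-1}$. Then $\Pi C=C\Pi=0$ and $(I+C)^{-1}C=A$. Hence, for $0<q<1$,

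$$\sum_{n\ge0}(q\Pi-C)^n(q\Pi+C)=\frac{q}{1-q}\,\Pi+A. \tag{5}$$

In the examples, some states of $\mathcal S_1$ have one action. They can be made formally controllable by adding an action with the same transitions and cost 1, which leaves $T_\delta$ unchanged. All examples have $|\mathcal S|\le3|\mathcal S_1|$.

*Theorem 1:* Let $K\ge1$. Consider a deterministic algorithm that outputs a policy after learning about the MDP only through at most $K$ aggregated sweeps. It may choose each $(\delta,g)$ freely, and it sees $T_\delta g$ and the minimizing actions. There is an exactly 2-mixing MDP, with $4K+5$ states, positive transition probabilities and $B_l=B_u=4/3$, on which the output $\phi$ satisfies

$$\eta^\phi-\eta^*\ge\tfrac12(10K+10)^{-K-1}.$$

Thus guaranteeing an $\epsilon$-optimal policy on such MDPs takes at least $(1-o(1))\,\ell/\ln\ell$ sweeps, where $\ell=\ln(1/\epsilon)$.

*Proof:* Put $k=2K+2$ and $\beta=1/(5k)$. Take a sign $s$ and orthonormal vectors $v_0,\dots,v_K\in\mathbb R^k$ orthogonal to $e$, all to be chosen later. For $a=\pm1$ define

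$$A=\beta\sum_{j=0}^{K-1}v_{j+1}v_j^T,\qquad C=A(I-A)^{-1},\qquad c_a^T=as\beta\,v_K^T(I-A)^{-1}.$$

The entries of $C$ and $c_a$ have absolute value at most $\beta/(1-\beta)<1/(4k)$, and $c_a^Te=0$.

The states are $\star$, $(x,0)$ and $(x,1)$ for $1\le x\le k$, and $\mathcal S_2$ consists of the states $(x,0)$. Every state moves to $\star$ with probability $1/2$. Both $(x,0)$ and $(x,1)$ move to $(y,1)$ with probability $1/(4k)+C_{xy}$, and to $(y,0)$ with probability $1/(4k)-C_{xy}$. At $\star$ there are two actions $a=\pm1$, with the same rule but $c_a(y)$ in place of $C_{xy}$. The costs are

$$f(\star)=\tfrac12,\qquad f(x,1)=\tfrac12(1+v_0(x)),\qquad f(x,0)=0.$$

Apart from its flag, the next state has a fixed distribution, and the flag does not affect transitions. So the MDP is exactly 2-mixing. Each step enters $\mathcal S_1$ with probability $3/4$. Hence $H_1\equiv4/3$, and the embedded chain moves to $\star$ with probability $2/3$. By (5), its matrix between flagged marks is $\Pi/3+A$. Its row from $\star$ to the flagged marks is

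$$\Big(\frac{e}{4k}+c_a\Big)^T+\Big(\frac{e}{4k}-c_a\Big)^T\Big(\frac{\Pi}{3}+A\Big)=\frac{e^T}{3k}+as\beta v_K^T .$$

Let $z^T$ be the restriction of $\tilde\pi$ to the flagged marks. Since $\tilde\pi(\star)=2/3$, the row $z^T(I-A)$ equals $\frac23as\beta v_K^T$ plus a multiple of $e^T$. Multiplying by $(I-A)^{-1}v_0=\sum_{j=0}^K\beta^jv_j$ gives $z^Tv_0=\frac23as\beta^{K+1}$. The average cost under action $a$ is therefore

$$\tfrac34\cdot\tfrac12(1+z^Tv_0)=\tfrac38+\tfrac14\,as\beta^{K+1}. \tag{6}$$

We choose the vectors by the resisting oracle technique of [10]. Fix $v_0$. Let $u_j$ be the restriction of the $j$th query vector to the flagged marks. On receiving it, choose a unit vector $v_j$ orthogonal to $e,v_0,\dots,v_{j-1},u_1,\dots,u_j$. This is possible because $2j+1<k$.

Whatever the later choices, $Au_j=\beta\sum_{i<j}v_{i+1}v_i^Tu_j$ and $v_K^Tu_j=0$. So the $j$th answer is determined by $v_0,\dots,v_j$, and the two actions at $\star$ tie. No answer depends on $s$. If the output takes action $a$ at $\star$, choose $s=a$. By (6), the loss is $\beta^{K+1}/2$. □

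## IV. LOWER BOUNDS FOR VALUE ITERATION

As in [7], the bounds of this section concern the residual, which is what the stopping test of IVI measures, and they use chains with a single policy.

*Example 1:* Let the state be the last two outcomes of a fair coin. This chain is ergodic and exactly 2-mixing. Take $\mathcal S_1=\{01,10\}$, with cost 1 at $01$ and cost 0 elsewhere. Visits to $01$ and $10$ alternate, and $H_1\equiv2$. From $g_0=0$, each sweep of IVI exchanges the two entries of the residual, so $sp(r_m)=1$ for all $m$. For $\sigma<1$, IVI never stops.

The proof of [1, Theorem 3b)] uses aperiodicity of the embedded chain, and the example shows that this must be assumed separately. Damping is the usual remedy. To find its cost, we slow down the construction of Section III while keeping exact mixing.

*Lemma 2:* Let $N\ge2$ and $k\ge1$. Let the $k\times k$ matrix $A$ have zero row and column sums and $\|A\|\le1/(10k)$. There is an ergodic, exactly $5N$-mixing chain with $3Nk$ states and a subset $\mathcal S_1=\{1,\dots,N\}\times\{0,\dots,k-1\}$ with the following properties.

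a) The embedded chain moves from $(j,x)$ to $(j+1,x)$ if $j<N$. It moves from $(N,x)$ to $(1,y)$ with probability $1/k+A_{xy}$.

b) $H_1(j,x)=1$ for $j<N$, and $H_1(N,x)=b$, where $b\in[3N+1,5N]$ depends only on $N$.

*Proof:* At every integer time toss a coin with head probability $p=1/N$. Let $Z_n$ be the number of tosses since the last head, replaced by $\infty$ if it is at least $N$. It depends on the last $N$ tosses. Whenever $Z_n=N-1$, the times $n,\dots,n+N-1$ form a *run*. Runs do not overlap, because the next one requires a head after time $n$.

Define a clock $Y_n$ that equals a symbol $d_j$ at the $j$th time of a run and equals $Z_n$ outside runs. It has $2N$ values and depends on the last $2N-1$ tosses. It is a Markov chain. This is clear except at $d_N$. If the run began at time $n$, the clock history up to $n+N-1$ is determined by the tosses up to time $n$, while $Z_{n+N}$ depends only on later tosses. So $Z_{n+N}$ is independent of that history, and it equals $z<N$ with probability $p(1-p)^z$.

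Attach a mark, which is redrawn uniformly whenever $Y_n\in\{0,\infty,d_1\}$ and kept otherwise. After a run, the probability of reaching the next run with no redrawing in between is

$$\theta=\sum_{z=1}^{N-1}p(1-p)^z(1-p)^{N-1-z}=(1-1/N)^N\ge\tfrac14 .$$

Put $C=A(I-A)^{-1}$, so that $|C_{xy}|\le1/(9k)$. If a run begins with the mark $x$ being replaced by $y$, flag it with probability $1/2+kC_{xy}/\theta\in(0,1)$. The state $X_n$ consists of the clock, the mark and, during a run, its flag. This is a stationary Markov chain on $3Nk$ states, each of positive probability. Let $\mathcal S_1$ consist of the states of flagged runs.

The longest stretch without redrawing is $d_2,\dots,d_N,1,\dots,N-2$, of length $2N-3$. The flag at time $n$ uses marks held at times at least $n-N$. Hence $X_n$ is a function of the independent random inputs at times at least $n-N-(2N-3)-(2N-2)>n-5N$. So $X_{5N}$ is independent of $X_0$, and $P^{5N}$ has identical positive rows.

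a) Recall that $C$ has zero column sums. After a run with mark $x$, the next run has mark $y$ and is flagged with probability $1/(2k)+C_{xy}$. It has mark $y$ and is unflagged with probability $1/(2k)-C_{xy}$. Apply (5) with $q=1/2$.

b) Since $C$ has zero row sums, each run is flagged with probability $1/2$, given the whole clock and all earlier marks and flags. The mean distance between the beginnings of consecutive runs is $G=1/(p(1-p)^{N-1})\in[2N,\,2.72N]$. Thus $b=2G-(N-1)$. □

For a vector on a deterministic $N$-cycle, $N\ge3$, put $\omega=\exp(2\pi\mathrm i/N)$ and $\Lambda(v)=N^{-1}\sum_{j=1}^N\omega^jv(j)$. Then $\Lambda(e)=0$, so $|\Lambda(v)|\le sp(v)/2$. Also $\Lambda(\tilde Pv)=\omega^{-1}\Lambda(v)$. Every relaxation method therefore satisfies

$$\Lambda(r_{m+1})=(1-\alpha_m+\alpha_m\omega^{-1})\Lambda(r_m)-(\delta_{m+1}-\delta_m)\Lambda(H_1). \tag{7}$$

The first factor lies on the line through $1$ and $\omega^{-1}$. So for every real $\alpha_m$,

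$$|1-\alpha_m+\alpha_m\omega^{-1}|\ge\cos(\pi/N)\ge\exp(-\pi^2/N^2). \tag{8}$$

*Theorem 2:* For $N\ge3$, take the exactly $5N$-mixing chain of Lemma 2 with $k=1$ and $A=0$. Let the costs and $g_0$ be arbitrary, let $|\delta_0-\eta^*|\ge1/2$, and let $0<\sigma<\epsilon\le(5N)^{-4}$.

a) IVI never stops.

b) Damped IVI, with any $\alpha_m\in[0,1]$, takes at least $N^3\ell^2/240$ sweeps.

*Proof:* If some stage never ends, there is nothing to prove. Here $B_u=b$ and $\bar n=(b+N-1)/N$, so $\bar n\ge4$ and $\bar n/b\le4/(3N)$. Let $\psi_n$ and $\hat\eta_n$ be the values of $\psi(\delta)$ and $\hat\eta$ in stage $n$. Then $|\psi_0|\ge2$, and by (1),

$$\psi_{n+1}=\psi_n-(\bar n/b)\hat\eta_n,\qquad |\hat\eta_n-\psi_n|<\epsilon/2.$$

If $|\psi_n|\ge\sqrt\epsilon$, then $\frac34|\psi_n|\le|\hat\eta_n|\le\frac54|\psi_n|$. In that case the algorithm continues, and

$$|\psi_{n+1}|\ge\Big(1-\frac5{3N}\Big)|\psi_n|\ge\exp(-3/N)\,|\psi_n|.$$

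By induction, $|\psi_n|\ge\sqrt\epsilon$ for all $0\le n\le N\ell/6$.

At the end of such a stage, $|\Lambda(r_m)|<\epsilon/2$. The first factor in (7) has modulus at most 1, and $\Lambda(H_1)=(b-1)/N\ge b/(2N)$. Since $1/N\ge5\epsilon^{1/4}$, the next stage begins with

$$|\Lambda(r_{m+1})|\ge\frac{3\sqrt\epsilon}{8N}-\frac\epsilon2\ge\epsilon^{3/4}.$$

That stage cannot end before $|\Lambda(r)|<\epsilon$.

a) For $\alpha_m=1$, the modulus $|\Lambda(r)|$ is constant within a stage. So stage 1 never ends.

b) By (8), each of these stages takes at least $N^2\ell/(4\pi^2)$ sweeps. There are more than $N\ell/6$ of them, and $24\pi^2<240$. □

A better update of $\delta$ can remove one factor of $t$ and one of $\ell$, as Section V shows. The next theorem shows that relaxation methods can gain no more. It uses the familiar slow mixing of a lazy walk that drifts around a cycle (see [9]). Because $H_1$ is constant in the example, the theorem also covers value iteration after the data transformation of [5].

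*Theorem 3:* For $N\ge3$, there is an ergodic $22N$-mixing chain with $2N$ states and $B_l=B_u=2$ on which every relaxation method has $sp(r_m)\ge\frac12\exp(-\pi^2m/N^2)$ for all $m$.

*Proof:* Let $\mathcal S_1=\mathbb Z_N$, and give each $j$ a twin $j'\in\mathcal S_2$. State $j$ moves to $j'$ with probability $1/N$, and otherwise to $j+1$. State $j'$ moves to $j+1$ with probability $1/N$, and otherwise stays. The embedded chain is the $N$-cycle, and $H_1\equiv2$.

The chain switches between $\mathcal S_1$ and $\mathcal S_2$ with probability $1/N$ per step. It advances exactly at the steps that end in $\mathcal S_1$. Over $2N$ steps, a given pattern of $n$ switches has probability at least $N^{-n}/16$.

- From $\mathcal S_2$, one switch at a step $u\in\{1,\dots,N\}$ gives the advance $2N-u+1$.
- From $\mathcal S_1$, switches at steps $u$ and $u+w$, with $u,w\in\{1,\dots,N\}$, give the advance $2N-w$.

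Hence $P^{2N}(i,j)\ge1/(16N)$ for all $i\in\mathcal S$ and $j\in\mathcal S_1$. So $P^{2N}$ contracts spans by $15/16$, and $(15/16)^{11}<1/2$.

Take $f(j)=(1+\cos(2\pi j/N))/2$ and $f(j')=0$. Then $\Lambda(H_1)=0$ and $\Lambda(r_0)=1/4$. Apply (7) and (8). □

Even methods that use all past residuals cannot recover the finite termination of the original problem. Part a) below applies the support argument of [6], [7] to Lemma 2. Part c) shows that, for a single policy and large $K$, its decay $K^{-\Theta(K)}$ after $\Theta(tK)$ sweeps is the correct one.

*Theorem 4:* Let $N\ge2$ and $K\ge1$.

a) There is an exactly $5N$-mixing chain with $B_u\le5N$ on which every span method has $sp(r_m)\ge\frac12(10K+20)^{-K}$ for all $m\le KN$.

b) For every preset method and every $m$, there is an exactly $5N$-mixing chain with $9N$ states and $B_u\le5N$ on which $sp(r_m)\ge\frac1{60}\,30^{-m/N}$.

c) On every exactly $t$-mixing chain with a single policy, and for every fixed $\delta\in[0,1]$, some span method has $sp(r_m)\le2tB_u(5t^2/\sqrt K)^K$ at $m=9t(K+1)$.

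*Proof:* a) Use Lemma 2 with $k=K+2$, $\beta=1/(10k)$ and $A=\beta(J-\Pi)$, where the permutation matrix $J$ moves $x$ to $x-1$ modulo $k$. Let the cost be 1 at the states $(j,0)\in\mathcal S_1$ and 0 elsewhere.

Number $(j,x)$ by $s=xN+N-j\in\{0,\dots,kN-1\}$. Let $U$ be the space of vectors that depend only on $j$. It contains $e$ and $H_1$ and is invariant under $\tilde P$. For every $v$ we have $\tilde Pv-Qv\in U$, where

$$(Qv)(s)=q_s\,v(s-1\bmod kN),\qquad q_s=\begin{cases}\beta,& N\mid s,\\ 1,&\text{otherwise.}\end{cases}$$

By induction on $m\le KN$, the vector $g_m$ differs by an element of $U$ from a vector $u$ supported on $s\le N+m-2$. Thus $r_m$ differs by an element of $U$ from $\rho=H_f+Qu-u$, which vanishes at mark $K+1$.

Give each state with mark $x\le K$ the weight $y_s=\beta^{K-x}$. On the support of $u$ we have $y_{s+1}q_{s+1}=y_s$. The terms in $u$ therefore cancel, and $\sum_s y_s\rho(s)=N\beta^K$. Since $\sum_s y_s\le2N$, some $(j,x)$ has $\rho(j,x)\ge\beta^K/2$. Finally, $r_m(j,x)-r_m(j,K+1)=\rho(j,x)$.

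b) Define $p_0=1$ and $p_n(z)=1+(z-1)\sum_{j<n}c_{nj}p_j(z)$. Then $\deg p_m\le m$ and $p_m(1)=1$. Apply the maximum principle to $p_m(z)/z^m$ outside the circle $|z|=30^{-1/N}$. It gives a point $\lambda$ on that circle with $|p_m(\lambda)|\ge30^{-m/N}$.

Use Lemma 2 with $k=3$ and $A=\frac23\operatorname{Re}(\lambda^N\chi\chi^*)$, where $\chi(x)=\exp(2\pi\mathrm ix/3)$. This matrix has zero row and column sums, norm $1/30$, and $\chi^*A=\lambda^N\chi^*$. The parameters on which the $c_{nj}$ may depend are the same for all $\lambda$. The functional

$$\Gamma(v)=\frac1{3N}\sum_{j,x}\lambda^{N-j}\,\overline{\chi(x)}\,v(j,x)$$

satisfies $\Gamma(\tilde Pv)=\lambda\Gamma(v)$, $\Gamma(e)=\Gamma(H_1)=0$ and $|\Gamma(v)|\le sp(v)/2$. Hence $\Gamma(r_m)=p_m(\lambda)\Gamma(H_f)$, whatever the $\delta_n$. Take cost 0 on $\mathcal S_2$ and

$$f(j,x)=\tfrac12+\tfrac12\operatorname{Re}\big(\chi(x)(\bar\lambda/|\lambda|)^{N-j}\big).$$

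Then $\Gamma(H_f)=\frac1{4N}\sum_j|\lambda|^{N-j}\ge1/120$.

c) The $t$th return to $\mathcal S_1$ is among the first $t$ visits at times at least $t$. The laws of these visits do not depend on the initial state. Let $\nu$ be their average. Every row of $\tilde P^t$ is then at most $t\nu$. The same holds for $\tilde\pi$ and for the rows of

$$R=\frac1{8t}\sum_{j=t}^{9t-1}\tilde P^j.$$

So in $L^2(\nu)$ the matrix $R_0=R-e\tilde\pi$ has Hilbert–Schmidt norm at most $t$, and $\|R_0v\|_\infty\le t\|v\|_\nu$.

Lemma 1a), with $g=h_\delta+Rv$, gives $sp(Rv)\le2t\,sp((I-\tilde P)Rv)\le sp(v)/2$. Since $\tilde\pi R_0=0$, for $n\ge1$ we get $\|R_0^nv\|_\infty\le sp(R_0^nv)\le2^{2-n}t\|v\|_\nu$. Thus $\|(I-R_0)^{-1}\|_\nu\le5t$.

Moret's bound for GMRES [11] gives, for every $c$, a polynomial $p$ of degree at most $K$ with $p(1)=1$ and

$$\|p(R_0)c\|_\nu\le\|(I-R_0)^{-1}\|_\nu^K\,s_1\cdots s_K\,\|c\|_\nu ,$$

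where $s_1\ge s_2\ge\cdots$ are the singular values of $R_0$. Here $s_1\cdots s_K\le(t/\sqrt K)^K$ by the arithmetic–geometric mean inequality. For $c=H_f-\delta H_1$ we obtain

$$sp(Rp(R)c)=sp(R_0p(R_0)c)\le2tB_u(5t^2/\sqrt K)^K .$$

Undamped sweeps produce $r_j=\tilde P^jc$. After them, a span method can choose $g_m$ so that $r_m=\hat p(\tilde P)c$, for any polynomial $\hat p$ of degree at most $m$ with $\hat p(1)=1$. The vector $Rp(R)c$ has this form. □

## V. ANCHORED INCREMENTAL VALUE ITERATION

We change IVI in two ways. The sweeps are grouped into blocks, and the step size for $\delta$ doubles when progress is slow. A block starts from $g^{(0)}=g$ and has one of two forms:

$$\text{anchored:}\qquad g^{(j)}=\frac{2}{j+2}\,g^{(0)}+\frac{j}{j+2}\,T_\delta g^{(j-1)},\qquad 1\le j\le32t;$$

$$\text{damped:}\qquad g^{(j)}=\tfrac12\big(g^{(j-1)}+T_\delta g^{(j-1)}\big),\qquad 1\le j\le82t^2.$$

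The anchored block is Halpern's iteration, whose estimate below is from [12] and was applied to average-reward MDPs in [7]. The outer analysis, in which either a value or a slope shrinks, follows the analyses of Newton and inexact secant methods in [14], [15].

**Algorithm 1 (Incremental Value Iteration in Blocks)**

1) Choose a block type and a tolerance $\epsilon$. Set $g=0$, $\delta=1$, $B=B_u$ and $w'=\infty$.
2) Replace $g$ by the last iterate of one block, and compute $r=T_\delta g-g$.
3) If $\|r\|_\infty\le\epsilon$, return a policy attaining the minima in $T_\delta g$. Otherwise, if $\max r>0.9\min r$, go to step 2).
4) Put $w=-\max r$. If $w\ge2w'/3$, halve $B$. Replace $\delta$ by $\delta-w/B$, set $w'=w$, and go to step 2).

With damped blocks this is a relaxation method. With anchored blocks it is a preset span method that stores one additional vector.

*Theorem 5:* Suppose the original MDP is $t$-mixing and $0<\epsilon\le1/2$. The following hold with absolute constants.

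a) Algorithm 1 stops after $O(t\log(B_u/\epsilon))$ sweeps with anchored blocks, and after $O(t^2\log(B_u/\epsilon))$ sweeps with damped blocks.

b) With anchored blocks and tolerance $\epsilon B_u/(6t)$, it returns an $\epsilon$-optimal policy after $O(t\log(t/\epsilon))$ sweeps.

c) Damped IVI with $\alpha_m=1/2$, $\sigma=\epsilon/2$, $g_0=0$ and $\delta_0\in[0,1]$ stops after $O(t^3\log^2(B_u/\epsilon))$ sweeps.

*Proof:* Consider one block, and put $D=sp(g^{(0)}-h_\delta)$. All its iterates and their images under $T_\delta$ are within span distance $D$ of $h_\delta$.

For an anchored block let $D_j=sp(g^{(j)}-g^{(j-1)})$. Subtracting consecutive updates gives

$$D_1\le\frac{2D}3,\qquad D_{j+1}\le\frac{j+1}{j+3}D_j+\frac{4D}{(j+2)(j+3)}.$$

By induction $D_j\le4D/(j+2)$. Hence $sp(T_\delta g^{(j)}-g^{(j)})\le D_{j+1}+4D/(j+3)\le8D/(j+3)$.

For a damped block we use [13]. If a nonexpansive map sends a convex set of diameter $\Delta$ in a normed space into itself, then its residual after $j$ steps with damping $1/2$ is at most $2\Delta/\sqrt{\pi j}$. Apply this modulo multiples of $e$, with $\Delta\le2D$.

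Either block thus ends with $sp(r)\le D/(4t)$. By Lemma 1a), it halves the distance to $h_\delta$. After $j$ blocks at the same $\delta$,

$$sp(r)\le2^{-j}D/(2t). \tag{9}$$

a) We analyze any tolerance $\epsilon'\le B_u/2$. Let $\delta^{(n)}$ be the parameter of stage $n$, and put $W_n=-\psi(\delta^{(n)})$ and $W_{-1}=B_u$. If stage $n$ reaches step 4), with value $w_n$, then step 3) and (1) give

$$0.9\,\epsilon'<w_n\le W_n\le\tfrac{10}9w_n,\qquad sp(r)\le w_n/9. \tag{10}$$

We claim that the $B$ used to leave $\delta^{(n)}$ bounds the slopes of the convex function $-\psi$ to the left of $\delta^{(n)}$. This holds for $B=B_u$, and it persists as $\delta$ decreases. If $B$ is halved in stage $n$, then in terms of the old $B$ the chord over $[\delta^{(n)},\delta^{(n-1)}]$ has slope

$$\frac{W_{n-1}-W_n}{w_{n-1}}\,B\le\Big(\frac{10}9-\frac23\Big)B<\frac B2 .$$

Convexity proves the claim. It follows that $W_n\ge W_{n+1}\ge W_n-w_n\ge0$.

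By Lemma 1c), all slopes are at least $\max\{1,B_u/(3t)\}$. So there are at most $\log_2\min\{B_u,3t\}$ halvings. Every other stage $n\ge1$ that reaches step 4) has $W_n\le\frac{20}{27}W_{n-1}$. By (10), the number of stages is

$$O\big(\log(B_u/\epsilon')+\log\min\{B_u,3t\}\big). \tag{11}$$

By Lemma 1a), b) and (10), stage $n\ge1$ begins with $D\le4tW_{n-1}$. This also holds for $n=0$, since $sp(T_10)\le B_u$. By (9), $sp(r)\le2^{1-j}W_{n-1}$ after $j$ blocks.

Put $\bar W_n=\max\{W_n,\epsilon'\}$. The stage ends once $sp(r)\le\bar W_n/20$. Indeed, if $W_n\ge\epsilon'/2$, then $sp(r)\le W_n/10\le-\frac1{10}\min r$. Otherwise $\|r\|_\infty\le W_n+sp(r)\le\epsilon'$. So stage $n$ has at most $7+\log_2(\bar W_{n-1}/\bar W_n)$ blocks. The logarithms telescope, and (11) also bounds the total number of blocks. Take $\epsilon'=\epsilon$.

b) Take $\epsilon'=\epsilon B_u/(6t)$ in (11) and apply Corollary 1.

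c) At each update of $\delta$, we have $|\hat\eta|>\epsilon$ and $|\hat\eta-\psi(\delta)|\le\epsilon/4$. So $\hat\eta/\psi(\delta)\in[4/5,4/3]$. By Lemma 1c), $\psi(\delta)/(\eta^*-\delta)\in[B_u/(3t),B_u]$. The update therefore multiplies $\eta^*-\delta$ by a number in $[-1/3,\,1-4/(15t)]$. An update requires $B_u|\eta^*-\delta|>3\epsilon/4$, so there are $O(t\log(B_u/\epsilon))$ stages.

Throughout, $|\psi(\delta)|\le B_u$. By Lemma 1a) and b), each stage begins with $D\le6tB_u$. By (9), it takes $O(t^2\log(B_u/\epsilon))$ sweeps. □

Algorithm 1 can also be run for a preset number of sweeps. Once the tolerance is met, keep $\delta$ fixed and continue. By Lemma 1a) and (9), each further block at least halves $sp(r)$. This matches the setting of Theorem 4b).

**TABLE I.** Orders of the worst-case number of aggregated sweeps for $t$-mixing MDPs, with $t\ge66$, $B_u\le t$, $\epsilon\le t^{-4}$ and $\ell=\ln(1/\epsilon)$. The last row concerns $\epsilon$-optimal policies, and the others concern the residual.

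| Method | Lower bound | Upper bound | Example mixes exactly |
|---|---|---|---|
| IVI | never stops | none | yes |
| Damped IVI, as in Theorem 5c) | $t^3\ell^2$ | $t^3\ell^2$ | yes |
| Best relaxation method | $t^2\ell$ | $t^2\ell$ | no |
| Best preset method, preset number of sweeps | $t\ell$ | $t\ell$ | yes |
| Best span method | $t\ell/\ln\ell$ | $t\ell$ | yes |
| Best deterministic algorithm using only sweeps | $\ell/\ln\ell$ | $t\ell$ | yes |

Without aggregation, standard value iteration needs at most $t+1$ sweeps on the exactly mixing examples, and $O(t\ell)$ on the remaining one.

## VI. CONCLUDING REMARKS

Time aggregation keeps the mean length of each segment and discards its distribution. The discarded timing may be what makes the original process mix. Anchoring recovers a linear dependence on the mixing time, but no deterministic use of aggregated sweeps recovers termination in a number of sweeps that depends only on $t$.

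The bounds in the last two rows of Table I do not match. For span methods on exactly mixing chains with a single policy, Theorem 4c) shows that the lower bound on the residual span has the right order as $\epsilon\to0$. The corresponding question for controlled processes remains open here, as does the extension of Theorem 1 to randomized algorithms. The lower bounds do not apply to algorithms that read the embedded transition matrix directly, such as policy iteration.

## REFERENCES

[1] T. Sun, Q. Zhao, and P. B. Luh, "Incremental value iteration for time-aggregated Markov-decision processes," *IEEE Trans. Autom. Control*, vol. 52, no. 11, pp. 2177–2182, 2007.

[2] X. R. Cao, Z. Ren, S. Bhatnagar, M. Fu, and S. Marcus, "A time aggregation approach to Markov decision processes," *Automatica*, vol. 38, pp. 929–943, 2002.

[3] Z. Ren and B. H. Krogh, "Markov decision processes with fractional costs," *IEEE Trans. Autom. Control*, vol. 50, pp. 646–650, 2005.

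[4] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: Wiley, 1994.

[5] P. J. Schweitzer, "Iterative solution of the functional equations of undiscounted Markov renewal programming," *J. Math. Anal. Appl.*, vol. 34, pp. 495–501, 1971.

[6] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Oper. Res.*, vol. 71, pp. 517–535, 2023.

[7] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes," in *Proc. ICLR*, 2025, arXiv:2504.09913.

[8] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. Providence, RI: Amer. Math. Soc., 2017.

[9] Y. Peres and P. Sousi, "Mixing times are hitting times of large sets," *J. Theoret. Probab.*, vol. 28, pp. 488–519, 2015.

[10] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, pp. 153–175, 1992.

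[11] I. Moret, "A note on the superlinear convergence of GMRES," *SIAM J. Numer. Anal.*, vol. 34, pp. 513–516, 1997.

[12] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM J. Optim.*, vol. 27, pp. 640–660, 2017.

[13] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.*, vol. 199, pp. 757–772, 2014.

[14] T. Radzik, "Newton's method for fractional combinatorial optimization," in *Proc. 33rd IEEE FOCS*, 1992, pp. 659–669.

[15] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, and S. Roy, "Level-set methods for convex optimization," *Math. Program.*, vol. 174, pp. 359–390, 2019.
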